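# Neighboring-Hypothesis Generalization Bounds Can Be Vacuous for Gradient Descent in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Mao (2023) addressed the failure of information-theoretic generalization bounds in stochastic convex optimization by multiplying a stability parameter with a conditional mutual information (CMI) of neighboring hypotheses. We determine how far this approach can go for gradient descent (GD).

Every bound of this form is at least the *asymmetry* of the replace-one loss difference. We construct convex Lipschitz problems in $\mathbb R^2$, with fair coin flips as data, on which the asymmetry is $\Omega(1)$ for GD and for one-pass SGD under the standard tuning. The generalization error on these problems is $O(1/\sqrt n)$, and for GD the classical mutual information bound proves this. In every fixed dimension $d\ge2$, we determine the worst-case asymmetry of averaged GD up to constants, as a function of the step size, the number of iterations and the sample size. We also show that the new CMI is always at least half the standard individual CMI, and that this constant is optimal.

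## 1 Introduction

Information-theoretic generalization bounds measure how much a learned hypothesis reveals about its training sample, through either input-output mutual information (IOMI) [13, 19, 4] or conditional mutual information (CMI) [16, 21]. Stochastic convex optimization (SCO) has become a standard test of these bounds. Haghifam et al. [8] exhibited problems on which GD generalizes while the bounds stay constant, and later works showed that accuracy alone can force large information [10, 2, 20]. In all of these constructions the dimension grows with the sample size $n$.

Wang and Mao [17] responded with a different family of bounds. They train on two samples that differ in one instance, and measure how well one can tell which of the two hypotheses has seen a given instance. This information is multiplied by a stability parameter rather than by the range of the loss, so the product is small whenever either factor is small. Their bounds give the rate $1/\sqrt n$ on the counterexample of [8], in which GD makes $n^2$ steps of size $n^{-3/2}$. They propose analyzing SGD with these bounds, and they ask how the new CMI compares with the standard one.

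One might expect such a product to inherit the successes of both factors. In particular, it should work in low dimension, where there is little to memorize. We show that it does not. The generalization error is the *mean* of a loss difference, but the new bounds charge for every departure of that difference from *symmetry*. A cycle among three hypotheses creates asymmetry with almost no mean, and GD can realize such a cycle with two parameters. Our contributions are the following.

- We identify a quantity $\Phi$ that lies between the generalization error and all the in-expectation CMI bounds of [17]. It also limits their second-moment refinements and their application to nearby surrogate algorithms (Theorem 3.1).
- We construct planar problems on which $\Phi=\Omega(1)$ for GD and for one-pass SGD with $n$ steps of size $1/\sqrt n$ (Theorem 4.1). For GD, the individual IOMI is at most $1/n$ while the new CMI is at least $1/50$.
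- We prove that the construction is optimal (Theorem 4.2). In each fixed dimension $d\ge2$, the worst case for averaged GD with step size $\eta$ and $T$ iterations is
$$\Phi\asymp\min\Big\{1,\ \sqrt{\eta\tau}+\frac\tau n\Big\},\qquad \tau=\min\{\eta T,\sqrt n\}.$$
As a result, these bounds need $\Theta(\varepsilon^{-4})$ iterations to certify accuracy $\varepsilon$ in the plane, where $O(\varepsilon^{-2})$ iterations achieve it.
- We answer the comparison question for the individual CMIs (Theorem 5.1). We also reduce the dimension of the $\Omega(\min\{1,\eta\sqrt T\})$ instability of GD from $\min\{T,\eta^{-2}\}$ in [3] to two, which is the smallest possible.

## 2 Preliminaries

**Notation.** Information is measured in nats. We write $I^V(X;Y)$ for the mutual information under the conditional law given $V$, so its expectation is $I(X;Y|V)$.

Let $S=(Z_1,\dots,Z_n)$ and $(Z'_1,\dots,Z'_n)$ be independent samples from $\mu^n$, and let $S^i$ be $S$ with $Z_i$ replaced by $Z_i'$. An algorithm $\mathcal A$ with seed $R$ produces $W=\mathcal A(S,R)$ and $W^i=\mathcal A(S^i,R)$. The population and empirical risks are $L_\mu$ and $L_S$. The replace-one loss difference and the generalization error are
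$$D_i=\ell(W^i,Z_i)-\ell(W,Z_i),\qquad \mathcal E_\mu(\mathcal A)=\mathbb E[L_\mu(W)-L_S(W)]=\frac1n\sum_{i=1}^n\mathbb E D_i .$$

**Neighboring-Hypothesis Bounds.** Let $U_i$ be an independent fair bit. Put $(\widehat Z_i,\check Z_i)=(Z_i,Z_i')$ if $U_i=0$, and swap the two entries otherwise. The hypotheses-conditioned CMI of [17] and the standard individual CMI [21] are, respectively,
$$J_i=I(\widehat Z_i;U_i\mid W,W^i),\qquad \mathrm{CMI}_i=I(W;U_i\mid \widehat Z_i,\check Z_i).$$
A typical result of [17] is $|\mathcal E_\mu(\mathcal A)|\le\frac\beta n\sum_i\sqrt{2J_i}$ for a $\beta$-uniformly stable algorithm. The following definition covers its variants and allows a smaller stability factor.

**Definition 2.1.** For each $i$, choose random variables $(V_i,Y_i,X_i)$ such that $V_i$ is independent of $U_i$, $X_i$ is a function of $(V_i,Y_i)$, and $(-1)^{U_i}X_i$ has the law of $D_i$. A *neighboring-hypothesis (NH) bound* is any number that, for some such choice, is at least
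$$\frac1n\sum_{i=1}^n\mathbb E\sqrt{2\,\mathbb E[X_i^2\mid V_i]\;I^{V_i}(Y_i;U_i)}.\tag{1}$$

Every bound in Theorems 4.1, 4.3, 4.5 and 6.1 of [17] is an NH bound.

- For Theorems 4.1 and 4.3, take $V_i=(W,W^i)$, $Y_i=\widehat Z_i$ and $X_i=\ell(W^i,\widehat Z_i)-\ell(W,\widehat Z_i)$.
- For Theorems 4.5 and 6.1, take $X_i=(-1)^{U_i}D_i$. Let $V_i$ be $Z_i$ or a constant, and let $Y_i$ be $X_i$ or the pair $(W,W^i)$ swapped according to $U_i$.

As used in the proofs of [17], the stability factors bound $|X_i|$ or its second moment. The stated forms then follow from (1) by the Cauchy–Schwarz inequality, by taking suprema, or by $\sqrt{2ab}\le a+0.72b$.

**Remark 2.1.** We exclude the bounds in [17, Thms. 3.1–3.3] that pair stability with $I(W;Z_i)$, because they do not hold as stated. Take uniform signs $Z_i$, their mean $W=\bar Z$, and $\ell(w,z)=1-wz$. Bounding the KL divergence by the $\chi^2$ divergence gives
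$$I(\bar Z;Z_i)\le\mathbb E\big[\mathbb E[Z_i\mid\bar Z]^2\big]=1/n.\tag{2}$$
The stability parameters of [17] are $\beta_2=2/n$, $\gamma_1=1/n$ and $\gamma_2=n^{-3/2}$. Those bounds are therefore $O(n^{-3/2})$, whereas $\mathcal E_\mu(\mathcal A)=1/n$. Their proofs treat $W^i$ and $Z_i$ as independent given $W$. The CMI bounds listed above are not affected.

## 3 A Floor for Neighboring-Hypothesis Bounds

**Definition 3.1.** The *asymmetry* of $\mathcal A$ is
$$\Phi(\mathcal A)=\frac1n\sum_{i=1}^n\ \sup\big\{\mathbb E\psi(D_i):\ \psi\text{ is odd and 1-Lipschitz}\big\}.$$

Each summand is half the 1-Wasserstein distance between the laws of $D_i$ and $-D_i$.

Information-theoretic bounds are often applied to a noisy or quantized surrogate $\mathcal A'$, with output $W'$. We measure the cost of this substitution by
$$\mathrm{res}(\mathcal A,\mathcal A')=\frac1n\sum_{i=1}^n\mathbb E\Big[|\ell(W,Z_i)-\ell(W',Z_i)|+|\ell(W,Z'_i)-\ell(W',Z'_i)|\Big].$$
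For a 1-Lipschitz loss, this is at most $2\,\mathbb E\|W-W'\|$.

**Theorem 3.1.** *We have $|\mathcal E_\mu(\mathcal A)|\le\Phi(\mathcal A)\le\frac1n\sum_i\mathbb E|D_i|$. If $B$ is an NH bound for any algorithm $\mathcal A'$, possibly $\mathcal A$ itself, then*
$$B+\mathrm{res}(\mathcal A,\mathcal A')\ge\Phi(\mathcal A).$$

*Proof.* The first claim follows from the choices $\psi(t)=\pm t$ and from $|\psi(t)|\le|t|$.

For the second, let $\xi=\mathbb E[(-1)^{U_i}\mid V_i,Y_i]$. Pinsker's inequality gives $\mathbb E[\xi^2\mid V_i]\le2I^{V_i}(Y_i;U_i)$. Since $\psi$ is odd,
$$\mathbb E\psi(D_i)=\mathbb E[\xi\,\psi(X_i)]\le\mathbb E\sqrt{2\,\mathbb E[\psi(X_i)^2\mid V_i]\;I^{V_i}(Y_i;U_i)}.\tag{3}$$
Applied to $\mathcal A'$, this gives $\Phi(\mathcal A')\le B$. Since $\psi$ is 1-Lipschitz, $\Phi(\mathcal A)\le\Phi(\mathcal A')+\mathrm{res}(\mathcal A,\mathcal A')$. ∎

The next example shows why $\Phi$ can be much larger than the generalization error.

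**Example 1.** Let the instances be uniform signs, and let $K$ count the $+1$'s in $S$. Take $W=K\bmod3\in\{0,1,2\}$ and $\ell(w,z)=2-wz$. Up to exponentially small errors, $D_i$ equals $0$, $1$ and $-2$ with probabilities $1/2$, $1/3$ and $1/6$. Its mean is exponentially small, but its law is far from symmetric.

This learning rule is artificial. We now show that GD on a convex loss can reproduce it.

## 4 Convex–Lipschitz–Bounded (CLB) Problems

In a CLB problem of dimension $d$, the hypothesis space $\mathcal W$ is the unit ball of $\mathbb R^d$. Each $\ell(\cdot,z)$ is convex, with a fixed choice of subgradients of norm at most one.

For $b$ dividing $n$, split $S$ into consecutive batches of size $b$, and let $B_0,B_1,\dots$ cycle through them. With $\Pi$ the projection onto $\mathcal W$, consider
$$w_0=0,\qquad w_{t+1}=\Pi\Big(w_t-\frac\eta b\sum_{i\in B_t}\nabla\ell(w_t,Z_i)\Big).$$
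This is GD when $b=n$ and fixed-order SGD when $b=1$. The output is either $w_T$ or $\frac1T\sum_{t=1}^Tw_t$. Below, $c$, $C$ and $\eta_0$ are positive absolute constants.

**Theorem 4.1.** *Let $\eta\le\eta_0$ and $\eta T\ge2$. Put $N=\min\{T,\sqrt n/\eta,\eta^{-2}\}$, and suppose that $n/b\le N\le n^2$. There is a CLB problem in $\mathbb R^2$, with $\mu$ uniform on $\{-1,1\}$ and continuously differentiable losses valued in $[0,2]$, on which both outputs satisfy*
$$\Phi(\mathcal A)\ge c\,\eta\sqrt N=c\min\big\{1,\ \eta\sqrt T,\ \eta^{1/2}n^{1/4}\big\}.$$
*For GD on this problem, $J_i\ge1/50$ and $I(W;Z_i)\le1/n$ for every $i$.*

The last sentence also disproves the inequality $J_i\le I(W;Z_i)$ stated in [17, Thm. 4.2].

*Proof Sketch.* The second coordinate oscillates across a valley of width $O(\eta)$. Its first steps count the $+1$'s in the sample, and one step on a staircase-shaped gradient reduces the count modulo three. The residue $j$ selects one of three eight-step cycles.

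Each cycle reads the first coordinate and, two steps later, pushes it by an amount that depends on the reading. By the identity $\cos^2+\sin^2=1$, the pushes add up to a force proportional to $j$, regardless of the current position. This force separates the three outputs by order $\eta\sqrt N$, and a linear term in the loss turns the separation into Example 1. The full proof is in Appendix B.1. ∎

**Corollary 4.1.** *Let $T=n$ and $\eta=1/\sqrt n$, with $n$ sufficiently large. For each of GD and one-pass SGD, there is a planar CLB problem on which $|\mathcal E_\mu(\mathcal A)|=O(1/\sqrt n)$, while $B+\mathrm{res}(\mathcal A,\mathcal A')\ge c$ for every surrogate $\mathcal A'$ and every NH bound $B$ for it.*

Here $N=n$, and the error bound follows from uniform convergence in the plane. For GD, the classical bound $\frac1n\sum_i\sqrt{2I(W;Z_i)}$ of [4] already gives $\sqrt{2/n}$. Passing to neighboring hypotheses can thus turn a bound of order $1/\sqrt n$ into a non-vanishing one.

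The exponents in Theorem 4.1 are optimal. Let $\Phi_d^*(n,\eta,T)$ be the supremum of $\Phi$ for averaged GD over all CLB problems of dimension $d$.

**Theorem 4.2.** *Let $d\ge2$, $\eta\le\eta_0$, $\eta T\ge2$ and $\tau=\min\{\eta T,\sqrt n\}$. Then*
$$c\min\Big\{1,\sqrt{\eta\tau}+\frac\tau n\Big\}\le\Phi_d^*(n,\eta,T)\le C\sqrt d\,\min\Big\{1,\sqrt{\eta\tau}+\frac\tau n\Big\}.$$

For comparison, Bassily et al. [3] prove that in every dimension the GD iterates on neighboring samples satisfy
$$\|w_t-w_t^i\|\le4\big(\eta\sqrt T+\eta T/n\big)\qquad(t\le T).\tag{4}$$
Theorem 4.2 matches (4) when $\eta T\le\sqrt n$. In this range, the information factor and the sample-conditioned stability notions improve the worst-case guarantee by at most a constant, even in the plane. Beyond this range, $\Phi_d^*$ saturates while the right side of (4) keeps growing.

*Proof Sketch.* For the proximal point method, monotonicity forces the asymmetry of the time-averaged loss difference to equal its mean. GD satisfies the same monotonicity up to an error $2\eta$. Testing both methods against a sample enlarged by fresh instances shows that their losses are close in $L_1(\mu)$. See Appendix B.2. ∎

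The worst-case optimization error of averaged GD has order $\eta+1/(\eta T)$. Say that $(\eta,T)$ *certifies accuracy $\varepsilon$* in dimension $d$ if this expression is at most $\varepsilon$ and, on every CLB problem of that dimension, some NH bound for averaged GD is at most $\varepsilon$.

**Corollary 4.2.** *For small $\varepsilon$ and $n\ge C\varepsilon^{-2}$, the least $T$ that certifies accuracy $\varepsilon$ is $\Theta(\varepsilon^{-2})$ if $d=1$, and $\Theta(\varepsilon^{-4})$ for every $d\ge2$.*

The proof is in Appendix B.3. Taking $\varepsilon\asymp1/\sqrt n$ shows that the $n^2$ iterations used in [17, Example 1] are necessary for a worst-case guarantee by this method.

## 5 Extensions

**Comparison with Standard CMI.** The following theorem answers the question raised in [17, Sec. 7].

**Theorem 5.1.** *For every algorithm and distribution, $\mathrm{CMI}_i\le2J_i$, and the constant $2$ cannot be reduced. In the other direction, $J_i$ can stay above $1/50$ while $\mathrm{CMI}_i\to0$.*

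The new information term therefore never saves more than a factor of two over the standard one. The proof is in Appendix C.

**Instability in Two Dimensions.** The lower bound of [3] on the distance between GD outputs requires $d\ge\min\{T,\eta^{-2}\}$. Our construction removes this requirement.

**Corollary 5.1.** *For all $n\ge1$, $\eta\le\eta_0$ and $T\ge2/\eta$, there is a planar CLB loss on $\mathcal Z=\{-1,1\}$ such that the GD outputs on any two samples differing in exactly one entry are at distance at least $c\min\{1,\eta\sqrt T\}$.*

This is proved in Appendix C. In dimension one, the distance is at most $2\eta+2\eta T/n$ (Appendix B.3).

**Simultaneous Failure.** Taking the better of the standard and NH bounds does not help. Extend the GD problem of Corollary 4.1 by the one-hot problem of [8]: add a parameter $v$ in a second unit ball and the loss $1-\langle v,e\rangle$, where $e$ is an independent uniform basis vector of $\mathbb R^{2n^2}$.

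GD acts separately on the two balls. The output $v$ is a positive multiple of the sample mean of the $e$'s, and one replacement moves it by $O(1/\sqrt n)$. Hence $\Phi=\Omega(1)$ and $|\mathcal E_\mu(\mathcal A)|=O(1/\sqrt n)$ still hold. The support of $v$ now reveals $U_i$ with probability at least $1-1/(2n)$, so $\mathrm{CMI}_i\to\log2$ as well.

## 6 Related Works and Additional Discussions

**Limitations of Information-Theoretic Bounds.** The lower bounds of [8, 10, 2, 20] concern the information term alone, so they do not rule out a product with stability. Yueksel [20] explicitly leaves the stability-scaled bounds of [17] outside his theorem. Second-moment inequalities like (3) are known for the standard supersample [18, 20]. Our use of (3) is to apply it to every odd function of $D_i$.

Other repairs modify the hypothesis or its trajectory [15, 12]. Theorem 3.1 covers NH bounds for surrogates whose loss discrepancy is charged in absolute value. It does not cover arguments that use cancellation in a signed discrepancy.

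**Lower Bounds for Gradient Methods.** In [1, 14, 11], GD overfits in high dimension, so every valid bound must be large. In our example GD generalizes, and the bounds are loose.

Three ideas in our proofs have precedents. Storing the sample in the iterates appears in [14, 11], and computing with gradient steps appears in [6]. An effective force produced by oscillation is familiar from the edge of stability [7]. Adding fresh instances to separate nearly optimal solutions follows the spirit of Caponnetto and Rakhlin [5]; here it is combined with monotonicity of whole trajectories.

## 7 Concluding Remarks

Neighboring-hypothesis bounds control the asymmetry of a loss difference, and two dimensions suffice to make this asymmetry constant for GD. Our lower bounds concern specific algorithms, and the loss depends on the tuning, as it does in [8]. The loss is differentiable but not uniformly smooth. This is unavoidable in Corollary 4.1, because $2/\eta$-smooth convex losses make GD $O(\eta T/n)$-stable [9]. The sharp dependence on $d$ in Theorem 4.2 remains open when $\eta T>\sqrt n$.

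## References

[1] I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.

[2] I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization. ICML, 2024.

[3] R. Bassily, V. Feldman, C. Guzmán, K. Talwar. Stability of stochastic gradient descent on nonsmooth convex losses. NeurIPS, 2020.

[4] Y. Bu, S. Zou, V. V. Veeravalli. Tightening mutual information based bounds on generalization error. ISIT, 2019.

[5] A. Caponnetto, A. Rakhlin. Stability properties of empirical risk minimization over Donsker classes. JMLR, 2006.

[6] V. Chatziafratis, T. Roughgarden, J. R. Wang. On the computational power of online gradient descent. COLT, 2019.

[7] A. Damian, E. Nichani, J. D. Lee. Self-stabilization: the implicit bias of gradient descent at the edge of stability. ICLR, 2023.

[8] M. Haghifam, B. Rodríguez-Gálvez, R. Thobaben, M. Skoglund, D. M. Roy, G. K. Dziugaite. Limitations of information-theoretic generalization bounds for gradient descent methods in stochastic convex optimization. ALT, 2023.

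[9] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.

[10] R. Livni. Information theoretic lower bounds for information theoretic upper bounds. NeurIPS, 2023.

[11] R. Livni. The sample complexity of gradient descent in stochastic convex optimization. arXiv:2404.04931.

[12] Z. Peng, J. Zhang, Y. Wang, L. Qi, Y. Shi, Y. Gao. Leveraging flatness to improve information-theoretic generalization bounds for SGD. arXiv:2601.01465.

[13] D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.

[14] M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients. arXiv:2401.12058.

[15] M. Sefidgaran, K. Nadjahi, A. Zaidi. Tighter CMI-based generalization bounds via stochastic projection and quantization. arXiv:2510.23485.

[16] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

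[17] Z. Wang, Y. Mao. Sample-conditioned hypothesis stability sharpens information-theoretic generalization bounds. NeurIPS, 2023. arXiv:2310.20102.

[18] Z. Wang, Y. Mao. Generalization bounds via conditional $f$-information. arXiv:2410.22887.

[19] A. Xu, M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. NeurIPS, 2017.

[20] H. Yueksel. An accuracy–information tradeoff for loss-difference conditional mutual information. arXiv:2610.09206.

[21] R. Zhou, C. Tian, T. Liu. Individually conditional individual mutual information bound on generalization error. arXiv:2012.09922.

## Appendix A. Some Useful Lemmas

**Lemma A.1.** *Let $N>1$ and $\rho=1-1/N$. Suppose that, for every $l$, any sum of $l$ consecutive terms of $(e_k)_{k\ge0}$ has absolute value at most $a+a'l$, where $a,a'\ge0$. Then $|\sum_{k<t}\rho^{t-1-k}e_k|\le a+a'N$ for all $t$.*

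*Proof.* Let $G$ satisfy $\mathbb P(G\ge l)=\rho^{l-1}$ for $l\ge1$, so that $\mathbb EG=N$. The weighted sum equals $\mathbb E\sum_{k=\max\{0,t-G\}}^{t-1}e_k$. ∎

**Lemma A.2.** *For i.i.d. integrable $\xi_1,\dots,\xi_k$, we have $\mathbb E|\xi_1|\le4k^{-1/2}\,\mathbb E|\sum_j\xi_j|$.*

*Proof.* Write $\Sigma=\mathbb E|\sum_j\xi_j|$, so that $|\mathbb E\xi_1|\le\Sigma/k$. With independent copies $\xi'_j$, Khintchine's inequality gives
$$2\Sigma\ge\mathbb E\Big|\sum_j(\xi_j-\xi_j')\Big|\ge\frac1{\sqrt2}\,\mathbb E\Big(\sum_j(\xi_j-\xi'_j)^2\Big)^{1/2}\ge\sqrt{k/2}\;\mathbb E|\xi_1-\mathbb E\xi_1|.$$
Add the two estimates and use $1+2\sqrt2<4$. ∎

Call a sequence $(v_t)\subset\mathcal W$ with $v_0=0$ an *$e$-path* for a convex function $f$ if
$$f(v_t)-f(v)\le\eta^{-1}\langle v_{t-1}-v_t,\,v_t-v\rangle+e\qquad\text{for all }t\ge1,\ v\in\mathcal W.\tag{5}$$

**Lemma A.3.** *The proximal iterates $v_t=\arg\min_{v\in\mathcal W}\{f(v)+\|v-v_{t-1}\|^2/(2\eta)\}$ form a $0$-path. GD with subgradients of norm at most one forms a $2\eta$-path. If $(v_t)$ is an $e$-path for $f$ and $(v'_t)$ is a $0$-path for $f'$, then*
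$$\frac1T\sum_{t=1}^Tf(v_t)-\min_{\mathcal W} f\le\frac1{2\eta T}+e,\tag{6}$$
$$\frac1T\sum_{t=1}^T\big[(f-f')(v_t)-(f-f')(v'_t)\big]\le e.\tag{7}$$

*Proof.* For the proximal iterates, (5) is the optimality condition. For GD with subgradient $g$ at $v_{t-1}$, we have $\|v_t-v_{t-1}\|\le\eta$, so $f(v_t)-f(v)\le\langle g,v_t-v\rangle+2\eta$. The projection inequality gives $\eta\langle g,v_t-v\rangle\le\langle v_{t-1}-v_t,v_t-v\rangle$, which proves (5).

Both conclusions follow by telescoping $\langle r_{t-1}-r_t,r_t\rangle\le\frac12(\|r_{t-1}\|^2-\|r_t\|^2)$. For (6), take $r_t=v_t-v$ with $v$ a minimizer of $f$. For (7), add (5) for $f$ at $v=v'_t$ to (5) for $f'$ at $v=v_t$, and take $r_t=v_t-v'_t$. ∎

## Appendix B. Omitted Proofs in Section 4

### B.1 Proof of Theorem 4.1

Throughout, $O(\cdot)$ hides absolute constants that do not depend on $\eta_0$. Since $n^2\ge N\ge1/\eta_0$, choosing $\eta_0$ small makes $n$ and $N$ as large as needed. The assumptions then give
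$$2\le\eta N\le\sqrt n,\qquad\eta\sqrt N\le1,\qquad1/b\le N/n.\tag{8}$$
Set $m=\lceil n/(4b)\rceil$, $t_0=m+2$ and $\epsilon=1/(2mn)$. Then $n/4\le mb\le n$ and $t_0\le N/2$.

**Step 1: the loss.** For $j\in\{0,1,2\}$ and $k\in\{0,1,2,3\}$, let $a_{j,k}=4+16j+4k$. Use the convention $a_{j,4}:=a_{j,0}$. Define
$$(p_{j,0},p_{j,1},p_{j,2},p_{j,3})(x)=\sqrt{j/2}\;(\cos x,\ \sin x,\ -\cos x,\ 0).$$
Fix a smooth function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Put
$$\Psi(x,u)=\sum_{j=0}^2\sum_{k=0}^3\chi(u-a_{j,k})\,(u-a_{j,k})\,\big(a_{j,k+1}+p_{j,k}(x)\big).$$
This fixed function vanishes unless $2<u<50$. It is bounded, as are its first and second derivatives. Choose an absolute constant $\delta\in(0,1/100]$ such that $\delta\|\nabla\Psi\|\le1$ and $\delta\|\nabla^2\Psi\|\le1$ everywhere. Let $\sigma=10^{-4}\delta$ and $s=10^{-3}$.

For $z\in\{-1,1\}$, prescribe a function $g_z$ by
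$$
\begin{aligned}
&\text{(a)}\quad g_z(u)=\operatorname{sgn}(u)\big(2|u|-\tfrac1m+\epsilon b\,\mathbf 1\{z=1\}\big)&&\text{for }100+\tfrac1m\le|u|\le101,\\
&\text{(b)}\quad g_z(u)=u+50+\tfrac\epsilon2(k\bmod3)&&\text{at }u=100+\epsilon k,\quad k=0,\dots,n,\\
&\text{(c)}\quad g_z(u)=u-a_{j,0}&&\text{at }u=-50-\tfrac\epsilon2j,\quad j=0,1,2,\\
&\text{(d)}\quad g_z(u)=u&&\text{for }0\le u\le50,\\
&\text{(e)}\quad g_z(u)=(1+1/\delta)u&&\text{for }-50\delta\le u\le0.
\end{aligned}
$$
Each prescription is nondecreasing in $u$. In (b), the increments are $3\epsilon/2$ or $0$, and the points lie to the left of $100+1/m$.

From left to right, the pieces are (a), (c), (e), (d), (b), (a). Their values lie in
$$[-203,-200],\quad[-87,-54],\quad[-51,0],\quad[0,50],\quad[150,152],\quad[200,203].$$
Interpolate linearly in the gaps, and extend by constants for $|u|>101$. The resulting $g_z$ is continuous, nondecreasing and bounded by $203$ in absolute value.

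Let $u_0=(-1)^m101$. Introduce coordinates $(x,u)$ by $w=\eta s\,(\sqrt N x,\ u-u_0)$, and define
$$\ell(w,z)=1+\eta s^2F_z(x,u),\qquad F_z(x,u)=\frac{x^2}2+\sigma\sqrt N\,zx+\int_{u_0}^ug_z(v)\,dv+\delta\Psi(x,u).$$

**Step 2: this is a CLB problem.** On the strip $0<u<50$, the Hessian of $F_z$ is $I+\delta\nabla^2\Psi\succeq0$. On either side of the strip, $\Psi=0$ and $F_z$ is a sum of convex functions. Since $F_z$ is continuously differentiable, its derivative along any line is continuous and piecewise nondecreasing. Hence $F_z$ is convex on the plane.

Write $w=(w^{(1)},w^{(2)})$. On the unit ball, (8) gives
$$|\partial_1\ell|=\Big|\frac{w^{(1)}}{\eta N}+s\sigma z+\frac{s\delta\,\partial_x\Psi}{\sqrt N}\Big|\le\frac12+2s,\qquad|\partial_2\ell|=s\,|g_z+\delta\,\partial_u\Psi|\le204s.$$
So $\ell$ is 1-Lipschitz. As $\ell(0,z)=1$, its values lie in $[0,2]$.

We first analyze the iteration without projection. Let $\bar z_t$ be the mean of batch $B_t$, let $\rho=1-1/N$, and let $f_t=\partial_x\Psi(x_t,u_t)$. Starting from $x_0=0$, the updates are
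$$x_{t+1}=\rho x_t-\frac{\sigma\bar z_t}{\sqrt N}-\frac{\delta f_t}N,\qquad u_{t+1}=u_t-\frac1b\sum_{i\in B_t}g_{Z_i}(u_t)-\delta\,\partial_u\Psi(x_t,u_t).\tag{9}$$

**Step 3: the fast coordinate.** Let $K_t$ count the $+1$'s among the first $tb$ instances. Induction using (a) gives
$$u_t=(-1)^{m-t}\big(101-t/m+\epsilon K_t\big)\qquad(0\le t\le m).$$
For $t<m$ these points lie in the range of (a), because $K_0=0$ and $\epsilon K_t\le1/(2m)$.

Put $j=K_m\bmod3$. By (b) and (c),
$$u_m=100+\epsilon K_m,\qquad u_{m+1}=-50-\epsilon j/2,\qquad u_{t_0}=a_{j,0}.$$
In particular, $f_t=0$ for $t<t_0$.

Now suppose that $u_t=a_{j,k}+v$ with $|v|\le1$. Then $f_t=v\,p'_{j,k}(x_t)$, and (d) gives
$$u_{t+1}=-\delta\big(a_{j,k+1}+p_{j,k}(x_t)\big)\in[-50\delta,0].$$
Thus $f_{t+1}=0$, and (e) gives $u_{t+2}=a_{j,k+1}+p_{j,k}(x_t)$, which is within one of $a_{j,k+1}$.

Since $p_{j,3}=0$, the coordinate returns exactly to $a_{j,0}$ every eight steps. For $t=t_0,t_0+8,\dots$, we obtain
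$$\sum_{k=t}^{t+7}f_k=\frac j2\big(\cos x_t\cos x_{t+2}+\sin x_{t+2}\sin x_{t+4}\big).\tag{10}$$
At all times, $|f_t|\le1$ and $|u_t|\le101$.

**Step 4: the slow coordinate.** By (9), $x_t=y_t-\delta\phi_t$, where
$$y_t=-\frac\sigma{\sqrt N}\sum_{k<t}\rho^{t-1-k}\bar z_k,\qquad\phi_t=\frac1N\sum_{k<t}\rho^{t-1-k}f_k .$$
We have $|y_t|\le\sigma\sqrt N$ and $|\phi_t|\le1$, so (9) gives $|x_{t+1}-x_t|=O(N^{-1/2})$. The sum in (10) is therefore $j/2+O(N^{-1/2})$.

It follows that any $l$ consecutive terms of $(f_k-j/16)\mathbf 1\{k\ge t_0\}$ sum to $O(1+l/\sqrt N)$. By Lemma A.1, uniformly in $t$,
$$\phi_t=\frac j{16}\big(1-\rho^{(t-t_0)_+}\big)+O(N^{-1/2}).\tag{11}$$

Next, let $M=\max_{k\le n}|Z_1+\dots+Z_k|$. Any $l$ consecutive batches consist of at most $lb/n$ full passes and one cyclic interval of the sample. Their means therefore sum to at most $(l/n+3/b)M$ in absolute value. They also contain a given index at most $lb/n+1$ times, and replacing that instance changes a batch mean by at most $2/b$.

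Let a superscript $i$ denote the run on $S^i$. Lemma A.1, (8) and $N\le n^2$ give
$$|y_t|\le4\sigma\sqrt N\,M/n,\qquad|y_t-y_t^i|\le4\sigma\sqrt N/n\le4\sigma.\tag{12}$$

Let $\mathcal G_i$ be the event that $M\le10\sqrt n$ and $M^i\le10\sqrt n$. Kolmogorov's maximal inequality gives $\mathbb P(\mathcal G_i)\ge0.98$. On this event, both runs satisfy
$$|x_t|\le\sqrt{N/n}+1,\qquad|w_t^{(1)}|\le2s,\qquad|w_t^{(2)}|\le202\eta s.\tag{13}$$
Hence, on $\mathcal G_i$, neither run leaves the unit ball, and (9) describes the projected algorithm.

**Step 5: the loss difference.** Let $(x,u)$ and $(x^i,u^i)$ be the coordinates of the two outputs. For the last iterate, put $\theta=1-\rho^{T-t_0}$. For the averaged iterate, let $\theta$ be the average of $1-\rho^{(t-t_0)_+}$ over $1\le t\le T$. Every $t\ge3T/4$ has $t-t_0\ge N/4$, and $1-e^{-1/4}>1/5$. In both cases, $\theta$ is therefore a deterministic number in $[1/20,1]$.

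On $\mathcal G_i$, (11) and (12) give
$$\Big|x^i-x-\frac{\delta\theta}{16}(j-j^i)\Big|\le4\sigma+O(N^{-1/2}).$$
By this estimate and (13), the term $x^2/2$ of $F_z$ differs between the outputs by $O(\sqrt{N/n}+1)$. The integral and $\delta\Psi$ differ by $O(1)$. Consequently,
$$D_i=\eta s^2\Big[\sigma\sqrt N\,Z_i(x^i-x)+O\big(\sqrt{N/n}+1\big)\Big].$$
Set $\alpha=\eta\sqrt N\,s^2\sigma\delta\theta/16$. Since $64\sigma/(\delta\theta)\le0.128$, for small enough $\eta_0$ we have on $\mathcal G_i$
$$\big|D_i/\alpha-Z_i(j-j^i)\big|\le\frac{64\sigma}{\delta\theta}+O\big(n^{-1/2}+N^{-1/2}\big)\le\frac14.\tag{14}$$

**Step 6: asymmetry and information.** Fix $i\le mb$, and let $K^-$ count the $+1$'s among the first $mb$ instances other than $Z_i$. If $Z_i=Z'_i$, then $D_i=0$. Otherwise, for either sign of $Z_i$,
$$Z_i(j-j^i)=\big((K^-+1)\bmod3\big)-\big(K^-\bmod3\big)=\begin{cases}1,&K^-\not\equiv2\pmod 3,\\-2,&K^-\equiv2\pmod 3.\end{cases}$$
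The count $K^-$ contains at least one fair bit, so $\mathbb P(K^-\not\equiv2)\ge1/2$. The event $\mathcal F_i=\{Z_i\ne Z'_i,\ K^-\not\equiv2\}$ thus has probability at least $1/4$.

Let $\psi$ be the odd 1-Lipschitz function defined for $t\ge0$ by
$$\psi(t)=\min\{t,\ \alpha/2,\ (7\alpha/4-t)_+\}.$$
By (14), $\psi(D_i)=\frac\alpha2\mathbf 1_{\mathcal F_i}$ on $\mathcal G_i$. Since $|\psi|\le\alpha/2$,
$$\mathbb E\psi(D_i)\ge\frac\alpha2\Big(\frac14-0.04\Big)\ge\frac\alpha{10}.$$
This holds for at least $n/4$ indices, so $\Phi(\mathcal A)\ge\alpha/40\ge c\,\eta\sqrt N$.

For GD it holds for every index. Inequality (3) then gives $\alpha/10\le\frac\alpha2\sqrt{2J_i}$, that is, $J_i\ge1/50$. Finally, the GD output is a function of $\bar Z$, so (2) and data processing give $I(W;Z_i)\le1/n$. ∎

### B.2 Proof of Theorem 4.2

**Lower bound.** For uniform signs and $\ell(w,z)=1-zw^{(1)}$, GD has $w_t^{(1)}=\operatorname{sgn}(\bar Z)\min\{1,\eta t|\bar Z|\}$. The Paley–Zygmund inequality gives $\mathbb P(|\bar Z|\ge1/(2\sqrt n))\ge3/16$. Hence
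$$\Phi\ge\mathcal E_\mu(\mathcal A)\ge\tfrac12\mathbb E\big[|\bar Z|\min\{1,\eta T|\bar Z|\}\big]\ge c\tau/n.$$
Let $N$ be as in Theorem 4.1. If $N>n^2$, then $\tau/\eta>n^2$, so $\sqrt{\eta\tau}<\tau/n$ and this example suffices. Otherwise Theorem 4.1, with $d-2$ unused coordinates, also gives $\Phi^*_d\ge c\min\{1,\sqrt{\eta\tau}\}$. The larger of the two lower bounds proves the claim.

**Upper bound.** We always have $|D_i|\le2$, and (4) handles $\eta T\le\sqrt n$. It remains to treat $\eta T>\sqrt n$ with $\eta\le1/\sqrt n$.

Subtract $\ell(0,z)$ from the loss, which changes neither the iterates nor $D_i$. Let $\mathcal H$ be the convex hull of $\{\ell(w,\cdot):w\in\mathcal W\}$. Dudley's entropy bound for a Lipschitz class with $d$ parameters shows that its Rademacher complexity on $n$ points is $O(\sqrt{d/n})$.

By symmetrization and contraction, we can choose $\kappa=C\sqrt{d/n}\ge3/\sqrt n$ with the following property. For samples of any size at least $n$, the expected uniform deviation between empirical and population means is at most $\kappa$, both on $\mathcal H$ and on $\{|h-h'|:h,h'\in\mathcal H\}$. Write $\|\cdot\|_\mu$ for the $L_1(\mu)$ norm, and let $L^*=\min_wL_\mu(w)$.

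Let $h=\frac1T\sum_{t=1}^T\ell(w_t,\cdot)$, and define $q$ in the same way from the proximal iterates for $L_S$. Both functions belong to $\mathcal H$. By (6) and $\mathbb E\min L_S\le L^*$, their expected population means are at most $L^*+2\kappa$. Convexity gives $h\ge\ell(W,\cdot)$, so
$$\mathbb E\|h-\ell(W,\cdot)\|_\mu\le2\kappa.\tag{15}$$

*The two methods have close losses.* Draw fresh instances $Y_1,\dots,Y_k$, and define $q^Y$ from the proximal iterates for $L_S+\frac1n\sum_j\ell(\cdot,Y_j)$. By (7),
$$A:=\sum_j(h-q^Y)(Y_j)\ge-2n\eta,\qquad A':=\sum_j(q-q^Y)(Y_j)\ge0.$$
The function $q^Y$ depends symmetrically on all $n+k$ instances. Thus $\mathbb Eq^Y(Y_j)$ equals its expected empirical mean on these instances, which is at least $L^*-\kappa$. It follows that $\mathbb EA\le3k\kappa$ and $\mathbb EA'\le3k\kappa$. Together with the one-sided bounds above, this gives
$$\mathbb E\Big|\sum_j(h-q)(Y_j)\Big|\le\mathbb E|A|+\mathbb EA'\le6k\kappa+4n\eta.$$
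Apply Lemma A.2 conditionally on $S$, with $k=\lceil n\eta/\kappa\rceil$. Combining the result with (15), we get
$$\zeta:=\mathbb E\|\ell(W,\cdot)-q\|_\mu=O\big(\sqrt{n\eta\kappa}+\kappa\big).$$

Define $q^i$ from $S^i$, and put $Q_i=q^i(Z_i)-q(Z_i)$. The instance $Z_i$ is independent of $S^i$, and the expected empirical mean of $|\ell(W,\cdot)-q|$ is at most $\zeta+\kappa$. Therefore
$$\frac1n\sum_i\mathbb E|D_i-Q_i|\le2\zeta+\kappa.\tag{16}$$

*The proximal method has small asymmetry.* The variable $Q'_i=q(Z'_i)-q^i(Z'_i)$ has the same law as $Q_i$. Applying (7) to $L_S$ and $L_{S^i}$ gives $Q_i+Q'_i\ge0$. For every odd 1-Lipschitz $\psi$,
$$2\,\mathbb E\psi(Q_i)=\mathbb E\big[\psi(Q_i)-\psi(-Q'_i)\big]\le\mathbb E[Q_i+Q'_i]=2\,\mathbb EQ_i.$$
The average of the $\mathbb EQ_i$ is the expected difference between the population and empirical means of $q$, so it is at most $\kappa$. With (16),
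$$\Phi(\mathcal A)\le2\zeta+2\kappa=O\Big(\eta^{1/2}(nd)^{1/4}+\sqrt{d/n}\Big).$$
Since $\tau=\sqrt n$ in this case, the proof is complete. ∎

### B.3 Proof of Corollary 4.2

Certification requires $\eta\le\varepsilon$ and $\eta T\ge1/\varepsilon$. Hence $T\ge\varepsilon^{-2}$ and $\tau\ge1/\varepsilon$. For $d\ge2$, Theorems 3.1 and 4.2 force $\sqrt{\eta/\varepsilon}=O(\varepsilon)$. Thus $\eta=O(\varepsilon^3)$ and $T=\Omega(\varepsilon^{-4})$.

Conversely, $\sqrt{2\log2}\,\beta$ is an NH bound for any $\beta$-uniformly stable algorithm. By (4), the choice $\eta=c\varepsilon^3$ and $T=\lceil2/(\eta\varepsilon)\rceil$ suffices in every dimension.

For $d=1$, let $r_t=w_t-w_t^i$. The shared instances contribute a gradient difference of size at most $2$, whose product with $r_t$ is nonnegative by convexity. The replaced instance contributes at most $2/n$. Hence
$$|r_{t+1}|\le\max\{|r_t|,2\eta\}+2\eta/n,$$
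which gives $|r_t|\le2\eta+2\eta T/n$. So $\eta=c\varepsilon$ and $T=\lceil2/(\eta\varepsilon)\rceil$ suffice. ∎

## Appendix C. Omitted Proofs in Section 5

### C.1 Proof of Theorem 5.1

The bit $U_i$ is independent of $(\widehat Z_i,\check Z_i)$, and it is also independent of $(W,W^i)$. Given $(W,U_i)$, the instances $\widehat Z_i$ and $\check Z_i$ are independent, because one of them is the fresh instance $Z'_i$. Therefore
$$\mathrm{CMI}_i=I(U_i;\widehat Z_i,\check Z_i\mid W)\le I(U_i;\widehat Z_i\mid W)+I(U_i;\check Z_i\mid W).$$
The two terms are equal by symmetry, and the first is at most $I(U_i;\widehat Z_i,W,W^i)=J_i$. The last claim of the theorem follows from Theorem 4.1 and the inequality $\mathrm{CMI}_i\le I(W;Z_i)$ of [21].

For sharpness, let $\mu$ be uniform on $\{1,\dots,M\}$. The seed consists of independent vectors $V,\xi_1,\dots,\xi_M\in\{0,1\}^M$. The entries of $V$ are i.i.d. Bernoulli$((1-a)/2)$, and those of each $\xi_z$ are i.i.d. Bernoulli$(\nu)$, where $a,\nu\in(0,1)$. With $\oplus$ denoting addition modulo two and $e_z$ a basis vector, let
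$$W=V\oplus\xi_{Z_1}\oplus e_{Z_1}.$$

The quantity $J_1$ is the Jensen–Shannon divergence between the laws of $(Z_1,W,W^1)$ and $(Z_1,W^1,W)$. Let $\xi$ and $\xi'$ be fresh Bernoulli$(\nu)$ vectors. The likelihood ratio of $\xi'\oplus e_{Z'_1}$ with respect to $\xi'$ is an average of $M$ bounded i.i.d. variables of mean one. Also, $\mathbb P(Z_1=Z_1')=1/M$. So as $M\to\infty$, the law of $(Z_1,W,W^1)$ is within $o(1)$ in total variation of the law of
$$(Z_1,\ V\oplus\xi\oplus e_{Z_1},\ V\oplus\xi').$$
Under this law, the coordinate pairs are independent given $Z_1$, and all except the pair at $Z_1$ are invariant under swapping. The Jensen–Shannon divergence is uniformly continuous in total variation. Letting $M\to\infty$ and then $\nu\to0$ therefore gives
$$J_1\to I(U_1;\,U_1\oplus V_1)=a^2/2+O(a^4).$$
For $\mathrm{CMI}_1$, only the coordinates of $W$ at the two given instances depend on $U_1$. The same limits give
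$$\mathrm{CMI}_1\to I(U_1;\,U_1\oplus V_1,\,U_1\oplus V_2)=a^2+O(a^4).$$
The ratio tends to $2$ as $a\to0$. ∎

### C.2 Proof of Corollary 5.1

Use the construction of Appendix B.1 with $b=n$, $\sigma=0$ and $N=\min\{T,\eta^{-2}\}$. Then $t_0=3$ and $\eta N\ge2$, so Steps 1–3 and (11) hold for every $n$. Since $y_t=0$, we have $|x_t|\le1$, and no projection occurs on any sample.

Two samples that differ in exactly one entry have different residues $j$. By (11) and $\theta\ge1/20$, the first coordinates of their outputs differ by at least
$$\eta s\sqrt N\big(\delta/320-O(N^{-1/2})\big)\ge c\min\{1,\eta\sqrt T\}.$$
This proves the corollary. ∎
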